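# Prime Concepts: Dimension-Free Identifiability of Discrete Concepts in Independent Linear Subspaces from Model Behavior

Claude

*Autonomous unpublished manuscript*

## Abstract

A common explanation of a language model's behavior reads a few discrete concepts from linear subspaces of its activations and combines them in a table. We ask whether behavior alone determines these concepts. We consider activations with finite covariance and explanations whose subspaces are statistically independent, which means that interchange interventions stay on distribution. Suppose two such explanations have error at most $\varepsilon$ and use at most $d$ concepts with at most $K$ values, where no value is redundant or has probability below $\eta$. We prove that they have a common refinement up to error $\varepsilon(\log(1/\varepsilon)/\eta)^B$. The exponent $B$ is very large, but depends only on $d$ and $K$. The bound is independent of the activation dimension, and the network and concept readouts need only be measurable. It follows that concepts that cannot be split, including all one-dimensional ones, are stably identifiable up to permutation and relabeling. At zero error, every finite-valued behavior has a unique factorization into such prime concepts. The results allow binary behaviors and Gaussian activations, and use no sparsity, logit-linearity, or concept labels.

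## 1 Introduction

An explanation of a language model (LM) in terms of concepts is informative only if unrelated concepts could not explain it equally well. We use the following running example.

**Example 1 (Refusal).** An LM answers benign requests and refuses harmful ones. It answers borderline requests only when the user gives a professional reason. Two concepts, *risk* and *justification*, mediate this behavior. An analyst sees only activations and a binary refusal label, and finds two concepts that predict the label almost perfectly. Must they be risk and justification?

Distributed alignment search locates concepts when the high-level model is supplied (Geiger et al., 2024). Goyal et al. (2025) propose to discover them from behavior labels alone. Their identifiability argument assumes that behavior is logit-linear in the concepts, that there are more behavior classes than concepts, and that each concept by itself differentiates some pair of classes. It also concerns exact optima. Meanwhile, one network can pass intervention tests for many different explanations (Méloux et al., 2025), and unrestricted nonlinear alignments make such tests uninformative (Sutter et al., 2025).

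We show that discreteness identifies concepts, provided that they occupy independent linear subspaces. The main difficulty is approximation. No learned explanation is exact, and a readout on a subspace with thousands of dimensions can be arbitrarily irregular. Compactness arguments give no control that is uniform in the width or the readout. Even nearly equal subspaces can carry unrelated concepts.

Our contributions, all for discrete concepts on independent linear subspaces, are as follows.

1. Any two sufficiently accurate explanations of bounded size, without rare or redundant values, have an approximate common refinement. The error is nearly linear in their error and independent of dimension (Theorem 1).
2. Under the same conditions, concepts that cannot be split are stably identifiable (Theorem 2).
3. Every finite-valued behavior has a unique exact factorization into prime concepts (Corollary 1).

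## 2 Problem setting

Let $v\in\mathbb R^n$ be the activation at one site of a model, with finite, nonsingular covariance. The rest of the model produces a behavior label $F(v)$, where $F$ is measurable and finite-valued. Two random variables are **$\delta$-close** if they differ with probability at most $\delta$.

**Definition 1.** A **concept model** consists of:

- an invertible linear map $v\mapsto(v_1,\dots,v_d)$ into mutually independent blocks;
- measurable, finite-valued concepts $z_i=\tau_i(v_i)$;
- a table $M$.

Its **error** is $\Pr[M(z)\ne F(v)]$.

Blocks may have any dimension, and an irrelevant block carries a constant concept. An interchange intervention replaces some blocks with those of an independent activation. The blocks are independent exactly when all such interventions preserve the law of $v$. The error of a concept model is therefore also its error under every interchange intervention.

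**Problem.** Given two concept models with small error, how are their concepts related? We make no assumption about how their subspaces are positioned relative to each other.

**Key idea.** Under a small perturbation, a change in behavior must be explained by a concept change in each model. But discrete concepts on transverse subspaces rarely change together. We use this tension to show that behavior is insensitive to the mismatch between the two alignments.

## 3 Identifying prime concepts

Fix integers $d,K\ge2$ and a number $0<\eta\le1/2$.

**Assumption 1.** The model has at most $d$ concepts. Each has at most $K$ values, and each value has probability at least $\eta$.

**Assumption 2.** Any two values of a concept give different outputs of $M$ for some setting of the other concepts.

Assumption 2 is a weak form of the requirement of Goyal et al. (2025) that concepts differentiate behavior. It can always be arranged by merging redundant values, which does not change the error.

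**Theorem 1 (Common refinement).** *There is a constant $B=B(d,K)$ with the following property. Let two concept models, with concepts $(z_i)$ and $(z'_j)$, satisfy Assumptions 1 and 2 and have error at most $\varepsilon\le1/8$. Put*
$$\delta=\varepsilon\,\big(\log(1/\varepsilon)/\eta\big)^B,$$
*with $\delta=0$ if $\varepsilon=0$. Then each block $v_i$ of the first model splits linearly into independent, possibly empty, sub-blocks $u_{i1},\dots,u_{id}$. These carry concepts $\chi_{ij}(u_{ij})$ with at most $K^{2K}$ values, such that*

- *each $z_i$ is $\delta$-close to a function of the row $(\chi_{ij})_j$, and*
- *each $z'_j$ is $\delta$-close to a function of the column $(\chi_{ij})_i$.*

Thus two accurate explanations differ only in how they group a shared set of finer concepts. Some such ambiguity is unavoidable, since $F$ itself is always a valid single concept.

**Definition 2.** A concept $z_i$ is **$(\delta,\delta')$-prime** if the following holds for every linear splitting of $v_i$ into at most $d$ independent sub-blocks. If $z_i$ is $\delta$-close to a function of concepts on these sub-blocks, each with at most $K^{2K}$ values, then $z_i$ is $\delta'$-close to a function of a single sub-block.

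It is **prime** if this holds with $\delta=\delta'=0$ for any finite numbers of sub-blocks and values.

A concept on a one-dimensional block is $(\delta,0)$-prime for every $\delta$.

**Theorem 2 (Stable identifiability).** *In the setting of Theorem 1, suppose every $z_i$ is $(\delta,\delta')$-prime. Put $\delta''=(\delta+\delta')\eta^{-B'}$ for a suitable $B'=B'(d,K)$.*

*(a) There are pairwise disjoint index sets $G_j$ such that each $z'_j$ is $\delta''$-close to a function of $(z_i)_{i\in G_j}$.*

*(b) Suppose also that $(d+2)\delta''<\eta^d$, and that the second model either has at least as many nonconstant concepts as the first or has only $(\delta,\delta')$-prime concepts. Then the nonconstant concepts of the two models can be matched one to one, and matched concepts are $\delta''$-close after a bijective relabeling.*

In Example 1, suppose risk and justification are read from one-dimensional blocks of a concept model. Then every sufficiently accurate concept model with two nonconstant concepts that satisfies Assumptions 1 and 2 recovers them. The required accuracy does not depend on the dimensions of the learned subspaces or the complexity of the learned readouts.

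Call a model **reduced** if it satisfies Assumption 2 and has no values of probability zero.

**Corollary 1 (Unique factorization).** *Every measurable finite-valued $F$ has a reduced zero-error concept model whose concepts are prime. Its nonconstant concepts are unique almost surely, up to permutation and relabeling. The concepts of every other reduced zero-error model are functions of disjoint groups of them. A reduced zero-error model has prime concepts exactly when it has the largest possible number of nonconstant concepts.*

For intuition, whiten the activations so that the two alignments become families of orthogonal projections $P_i$ and $Q_j$. They can fail to commute only on a Gaussian component. There we prove an inequality of the form $N(t)\lesssim\varepsilon+N(t)^{10/9}$, up to a small remainder, where $N(t)$ measures how often concepts change under noise shaped by $[P_i,Q_j]$. Since $N$ is continuous and starts at zero, it stays small. We can then replace the $Q_j$ by projections that commute with the $P_i$, while barely changing the concepts. Appendix A contains the proofs.

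## 4 Sensitivity to assumptions

**The rate in $\varepsilon$.** Moving the threshold of a binary concept across probability mass $\varepsilon$ changes the concept with probability $\varepsilon$ and the error by at most $\varepsilon$. The dependence on $\varepsilon$ in Theorem 2 is therefore optimal up to the logarithmic factor.

**Bounded size.** Let $v$ be standard Gaussian in $\mathbb R^2$ and $F=\mathbf 1[v_1+v_2>0]$. Quantizing each coordinate into $K$ equally likely intervals gives a reduced two-concept model with error $1/(2K)$. Rotating by $45^\circ$ gives an exact model with one nonconstant concept. All blocks are one-dimensional, so the accuracy needed for identification cannot be independent of $(K,\eta)$.

**Linear alignments.** Let $v$ be standard Gaussian in $\mathbb R^3$, let $s_i=\operatorname{sign}v_i$, and let $F=s_1s_2$. The nonlinear map $v\mapsto(s_3v_1,s_3v_2,v_3)$ also has independent coordinates. It gives an exact explanation with concepts $s_1s_3$ and $s_2s_3$, each independent of $(s_1,s_2)$. Theorem 2 thus fails for measurable nonlinear alignments.

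**Independence.** This is the main restriction. If the activation law has density between $1/\Lambda$ and $\Lambda$ relative to a law satisfying our hypotheses, then errors and conclusions each transfer with a factor $\Lambda$. Also, any two orthogonal alignments have independent blocks under an isotropic Gaussian, so the theorems apply whenever both are validated on such a test distribution. We make no claim for general dependent blocks.

## 5 Related work

**Identifiability from labels.** Ahuja et al. (2022) and Lachapelle et al. (2023) use linear prediction heads together with independence or sparsity. Goyal et al. (2025), whose question we take up, use sparse changes between behavior classes. They allow nonlinear encoders and do not assume independence, so neither their setting nor ours contains the other. Barin-Pacela et al. (2024) identify quantized factors from axis-aligned discontinuities of a density. We likewise exploit discrete structure, but obtain it from behavior and allow arbitrary measurable cells.

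**Causal abstraction.** Li et al. (2025) identify abstractions from paired observations before and after interventions. Saulus et al. (2026) identify them from a low-rank causal graph with anchor variables. Zaghw et al. (2026) characterize the reparameterizations that preserve all abstractions built on given blocks. Theorem 1 instead compares approximate abstractions built on unrelated blocks. To our knowledge, no earlier result does so with a dimension-free bound.

**Independent subspaces.** By the Kac–Bernstein theorem and its extensions, decompositions into irreducible independent subspaces are unique apart from a Gaussian component (Gutch and Theis, 2012; see also Courtade, 2024). Lemma 1 below is a form of this known fact. Stability versions concern the distribution itself (Mahvari and Kramer, 2022). Our work takes place inside the Gaussian component, where the distribution prefers no decomposition. We use hypercontractivity (Nelson, 1973), the subadditivity of rotation sensitivity (Kindler and O'Donnell, 2012), and a quantitative form of Steinhaus's difference-set argument.

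## 6 Discussion and conclusion

For discrete concepts on independent linear subspaces, behavior determines the concepts up to grouping, and this conclusion is stable at any width. The results suggest a discovery objective: fit behavior with as many nonredundant concepts as possible.

We do not give an efficient algorithm for this objective, and we treat only one activation site. Our exponent $B$ is exponential in $K^d$, so the bound does not give useful numerical certificates. Reducing this dependence and allowing dependent blocks remain open.

## A Proofs

We use Hermite expansions and three standard facts.

- **Hypercontractivity.** If all canonical correlations between jointly Gaussian vectors $U,W$ are at most $\varrho$, then $\Pr[U\in A,W\in A']\le(\Pr[U\in A]\Pr[W\in A'])^{1/(1+\varrho)}$.
- **Concentration.** A $\rho$-Lipschitz function of a standard Gaussian vector falls at least $\beta$ below its mean with probability at most $\exp(-\beta^2/(2\rho^2))$.
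- **Jordan's lemma.** Given two orthogonal projections, a Euclidean space is an orthogonal sum of lines and planes invariant under both. Both projections have rank one on each plane.

### A.1 Reduction to Gaussian noise

Pad both models to $d$ concepts with empty blocks. Put $f=M(z)$ and $f'=M'(z')$, so that $\Pr[f\ne f']\le2\varepsilon$.

Center and whiten $v$. Independent blocks are uncorrelated, so we may identify the blocks with $P_iv$ and $Q_jv$. Here $(P_i)$ and $(Q_j)$ are families of orthogonal projections summing to $I$, with ranges $V_i$ and $W_j$. Define
$$D=-\sum_{i,j}[P_i,Q_j]^2\succeq0.$$

Write $X\equiv Y$ if $(X-Y)^\top(X-Y)\preceq CD$ with $C$ depending only on $d$. This relation is preserved by sums and by left multiplication by matrices of bounded norm. It is also preserved by right multiplication by $Q_j$, because
$$[P_i,Q_j]Q_j=(I-Q_j)[P_i,Q_j],\qquad [P_i,Q_k]Q_j=-Q_k[P_i,Q_j]\quad(k\ne j).$$
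The same holds for $P_i$ by symmetry.

In particular, all the projections preserve $\ker D$ and commute on it. Hence $\ker D=\bigoplus_{i,j}V_i\cap W_j$. Its orthogonal complement $H_0$ is invariant and is spanned by the ranges of the commutators.

**Lemma 1.** *The component $v^0$ of $v$ in $H_0$ is standard Gaussian. It and the components $v^{ij}\in V_i\cap W_j$ are mutually independent.*

*Proof.* Let $\psi$ be the logarithm of the characteristic function of $v^0$ on a small ball about zero. Then $\psi(u)=\sum_i\psi(P_iu)=\sum_j\psi(Q_ju)$. So $\partial_{Xa}\partial_b\psi=\partial_a\partial_{Xb}\psi$ as distributions, for $X=P_i$ or $Q_j$. Consequently
$$\partial_{P_iQ_ja}\partial_b\partial_c\psi=\partial_a\partial_{P_ib}\partial_{Q_jc}\psi=\partial_{Q_jP_ia}\partial_b\partial_c\psi.$$
The commutator ranges span $H_0$, so all third derivatives vanish. The characteristic function equals $\exp(-|u|^2/2)$ near zero, which determines the standard Gaussian law.

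For bounded $h$ and $u\in H_0$, put $r_h(u)=\exp(|u|^2/2)\,\mathbb E[h\exp(\mathrm i\,u\cdot v)]$. If $h=h_{ij}(v^{ij})$, independence of blocks gives $r_h(u)=r_h(P_iu)=r_h(Q_ju)$. Since $(P_iQ_j)^ku\to0$, we get $r_h(u)=\mathbb Eh$.

Independence of the $Q_jv$ now gives $r_h=\prod_j\mathbb Eh_{ij}$ for a row product $h=\prod_jh_{ij}$. Independence of the $P_iv$ extends this to products over all $i,j$. ∎

Let $0\preceq L\preceq I$ be supported on $H_0$, and put $R=I-L$. *Noise $L$* replaces $v^0$ by $Rv^0+(I-R^2)^{1/2}\xi$, where $\xi$ is a fresh standard Gaussian. Let $s_h(L)$ be the probability that this changes a finite-valued function $h(v)$.

**Lemma 2.** *(a) If $L\preceq\lambda L'$ with $\lambda\ge1$, then $s_h(L)\le2\lambda s_h(L')$. (b) $s_h((L+L')/2)\le6(s_h(L)+s_h(L'))$.*

*Proof.* (a) Expand the indicators of the values of $h$ in Hermite tensors of $v^0$, given the other components. Then $s_h(L)$ is an expected sum of quadratic forms of the operators $I-R^{\otimes k}$.

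Let $L^{(k)}$ be the sum of $L$ acting on each of the $k$ tensor factors, and let $\phi(s)=s/(1+s)$. For $l_i\in[0,1]$ with sum $s$, we have $\phi(s)\le1-\prod_i(1-l_i)\le2\phi(s)$. Thus
$$\phi(L^{(k)})\preceq I-R^{\otimes k}\preceq2\phi(L^{(k)}).$$
The claim follows because $\phi$ is operator monotone and $\phi(\lambda s)\le\lambda\phi(s)$.

(b) Applying noises $L,L',L$ in succession gives $s_h(I-RR'R)\le2s_h(L)+s_h(L')$. Moreover,
$$I-RR'R\succeq L+RL'R,\qquad L'=(R+L)L'(R+L)\preceq2RL'R+2L.$$
So $L+L'\preceq3(I-RR'R)$, and (a) applies. ∎

The main estimate is the following.

**Proposition 1.** *Under the hypotheses of Theorem 1, for all $i,j$,*
$$s_f\big(-[P_i,Q_j]^2\big)\le\delta_1:=\varepsilon\big(\log(1/\varepsilon)/\eta\big)^{B_1},$$
*where $B_1=B_1(d,K)$, and $\delta_1=0$ if $\varepsilon=0$.*

### A.2 Two rotated grids

This subsection has its own notation. Let $x,y$ be independent standard Gaussians in $\mathbb R^k$. Given angles $\theta_j\in[0,\pi/4]$, put $\Gamma=\operatorname{diag}(\cos\theta_j)$, $S=\operatorname{diag}(\sin\theta_j)$, and
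$$x'=\Gamma x+Sy,\qquad y'=\Gamma y-Sx.$$
Let $\tau,\sigma,\tau',\sigma'$ be measurable maps with at most $m$ values each. Put
$$f=M(\tau(x),\sigma(y)),\qquad f'=M'(\tau'(x'),\sigma'(y')),\qquad\mathrm{err}=\Pr[f\ne f'].$$
Values $a,\tilde a$ of $\tau$ are **$\lambda$-separated** if $\Pr[M(a,\sigma(y))\ne M(\tilde a,\sigma(y))]\ge\lambda$. We use the same term for the other three maps.

With $\xi$ a fresh standard Gaussian, let $x(t)=\cos(tS)x+\sin(tS)\xi$. Define
$$N_h(t)=\Pr[h(x)\ne h(x(t))],\qquad N=N_\tau+N_\sigma+N_{\tau'}+N_{\sigma'}.$$
The process $x(t)$ is stationary, so $N_h$ is subadditive. The Hermite expansion shows that $N_h$ is continuous and nondecreasing on $[0,1]$, with $N_h(0)=0$.

All Gaussian vectors below are linear combinations of independent standard Gaussian vectors with diagonal coefficients. Different coordinates are therefore independent. Two such standard vectors $u,w$ are **$r$-near** if $\|u_j-w_j\|_{L^2}\le rS_j$ for all $j$. For $r\le1/2$, their correlations are then at least $\cos(2rS_j)$, so the Hermite expansion gives
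$$\Pr[h(u)\ne h(w)]\le N_h(2r).\tag{1}$$
Until Lemma 6, $C$ and $c$ denote positive absolute constants.

**Lemma 3 (Simultaneous changes are rare).** *Let $(u,\tilde u)$ and $(w,\tilde w)$ be $r$-near pairs, with $r$ below an absolute constant. If $|\mathbb Eu_jw_j|\le1/\sqrt2$ for all $j$, then*
$$\Pr[h(u)\ne h(\tilde u),\ h'(w)\ne h'(\tilde w)]\le C\big(N_h(r)+N_{h'}(r)\big)^{10/9}.$$

*Proof.* The two displacements may be perfectly correlated, so we insert intermediate points. For a large constant $\Lambda$ and fresh Gaussians $\xi,\xi'$, put
$$u^*=\cos(\Lambda rS)u+\sin(\Lambda rS)\xi,\qquad w^*=\cos(\Lambda rS)w+\sin(\Lambda rS)\xi'.$$
The event is covered by the four events $\{h(\bar u)\ne h(u^*),\ h'(\bar w)\ne h'(w^*)\}$, where $\bar u\in\{u,\tilde u\}$ and $\bar w\in\{w,\tilde w\}$.

If $S_j>0$, the span of $\bar u_j,u^*_j$ in $L^2$ has basis
$$\bar u_j,\qquad \xi_j+\cot(\Lambda rS_j)(u_j-\bar u_j).$$
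These vectors lie within $r$ and $1/\Lambda$ of the orthonormal pair $u_j,\xi_j$. If $S_j=0$, the span is that of $u_j$. The same holds for $w$.

All canonical correlations between $(\bar u,u^*)$ and $(\bar w,w^*)$ are thus at most $1/\sqrt2+O(r+1/\Lambda)\le4/5$. Both pairs are $(\Lambda+1)r$-near. Hypercontractivity, (1), and subadditivity finish the proof. ∎

**Lemma 4 (Difference sets).** *Let $0<\beta\le1/2$ and $\ell=\lceil C_0\beta^{-3}\rceil$, with $C_0$ a large absolute constant. For measurable finite-valued $G,H$ on $\mathbb R$ and a set $J\subseteq[0,1]$ of measure at least $\beta$,*
$$\int_0^1\!\!\int_0^1\mathbf 1[G(s)\ne G(s+r)]\,dr\,ds\le C\beta^{-6}\int_{-\ell-1}^{\ell+1}\int_J\mathbf 1[H(s)\ne G(s+\alpha)]\,d\alpha\,ds.$$

*Proof.* Call the double integral on the right $T$. Draw $s_0$ uniformly from $[0,1]$ and $a_l,b_l$ uniformly from $J$, all independently. Put $s_l=s_{l-1}-a_l+b_l$.

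If $G(s_{l-1})\ne G(s_l)$, one of these values differs from $H(s_{l-1}-a_l)$. Conditioning on all the $a$'s and $b$'s shows that each alternative has probability at most $T/\beta$. Hence
$$\Pr[G(s_0)\ne G(s_\ell)]\le2\ell T/\beta.$$
The increment $s_\ell-s_0$ is independent of $s_0$. It suffices to show that its density is at least $c/\sqrt\ell$ on $[0,1]$.

Let $\varphi$ be the characteristic function of $a_1$. The density at $r$ is $(2\pi)^{-1}\int|\varphi(\omega)|^{2\ell}\cos(r\omega)\,d\omega$. On $|\omega|\le1$ we have $|\varphi|^2\ge1-\omega^2/2$ and $\cos(r\omega)\ge1/2$. This range contributes at least $1/(2\sqrt\ell)$ to the integral.

For $|\omega|>1$ and any phase $\vartheta$, the set of $a\in[0,1]$ with $\operatorname{dist}(\omega a-\vartheta,2\pi\mathbb Z)\le\beta/10$ has measure at most $\beta/2$. Thus $|\varphi(\omega)|\le1-c\beta^2$. Since $\int|\varphi|^2\le2\pi/\beta$, this range contributes at most $(1-c\beta^2)^{2\ell-2}\,2\pi/\beta\le1/(4\sqrt\ell)$ in absolute value. ∎

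**Lemma 5 (Self-bounding inequality).** *There are an absolute $t_0>0$ and $\lambda_0=\lambda_0(m)>0$ such that the following holds for $0<t\le t_0$ and $0<\lambda\le\lambda_0$. If $a,\tilde a$ are $\lambda$-separated values of one of the four maps $h$, then*
$$\Pr[h(x)=a,\ h(x(t))=\tilde a]\le\lambda^{-43}\big(\mathrm{err}+N(t)^{10/9}+\exp(-1/\lambda)\big).$$

*Proof.* Each of $(y,-x)$, $(x',-y')$ and $(y',x')$ can play the role of $(x,y)$, so assume $h=\tau$. Choose a value $b$ with $\Pr[\sigma=b]\ge\lambda/m$ and $M(a,b)\ne M(\tilde a,b)$. Put $g=M(\tau(\cdot),b)$. It suffices to bound $N_g(t)$. Set $\beta=\lambda^3$ and $\rho=\beta^4$.

*Step 1: two activations with the same $x'$.* Let $x,\xi,w,\zeta$ be independent standard Gaussians. For $|s|\le1$ and $\alpha\in[0,1]$, define
$$x_1=x^*(s):=\cos(tS)\,x(st)-\sin(tS)\,w,\qquad x_2=x((s+\alpha)t).$$
Define also reference vectors, which do not depend on $s$:
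$$\hat y_{1,2}=\hat\kappa\zeta\pm\tfrac t2\Gamma(w+\alpha\xi),\qquad\hat y'_l=\Gamma\hat y_l-Sx.$$
Here the positive diagonal matrix $\hat\kappa$ makes $\hat y_l$ standard. Then $\hat y'_l$ is standard too.

We work in one coordinate with $S>0$, and measure $O(\cdot)$ terms in $L^2$. Put $\mu=(x_1+x_2)/2$, $\Delta=(x_2-x_1)/2$ and $\nu=\|\Delta\|$. Then $\mu\perp\Delta$ and $\|\mu\|^2=1-\nu^2$. Taylor expansion gives
$$\Delta=\tfrac12tS(w+\alpha\xi)+O(t^2S^2),\qquad\nu=O(tS).$$
For small $t_0$ we may define $\kappa>0$, $x^\circ$ and $y_l$ by
$$\kappa^2=\frac{S^2-\nu^2}{S^2(1-\nu^2)},\qquad x^\circ=\frac{\Gamma\mu}{1-\nu^2}+S\kappa\zeta,\qquad y_l=\frac{x^\circ-\Gamma x_l}{S}.$$
The variable $x^\circ$ has variance one and covariance $\Gamma$ with both $x_l$. So each $(x_l,y_l)$ is a pair of independent standard Gaussians, and $\Gamma x_l+Sy_l=x^\circ$. Moreover,
$$y_{1,2}=\kappa\zeta\pm\Gamma\Delta/S+\frac{\Gamma\nu^2}{S(1-\nu^2)}\mu.$$
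The parts of $y_l$ and $\hat y_l$ orthogonal to $\zeta$ have norm $O(t)$ and differ by $O(t^2S)$. Both variables have norm one, so $\|y_l-\hat y_l\|=O(t^2S)$. In coordinates with $S=0$, take $y_l=\hat y_l$ and $x^\circ=x$.

Put $y'_l=\Gamma y_l-Sx_l$. The pairs $(x_1,x_2)$, $(y_l,\hat y_l)$ and $(y'_l,\hat y'_l)$ are all $Ct$-near. The correlations of $x_l$ with $y_l$ and $y'_l$ are $0$ and $-S$, respectively.

Consider the event
$$E_\alpha=\{\sigma(\hat y_1)=\sigma(\hat y_2)=b,\ \ \sigma'(\hat y'_1)=\sigma'(\hat y'_2)\}.$$
Suppose that $E_\alpha$ holds, that $f=f'$ at both points $(x_l,y_l)$, and that $\sigma(y_l)=\sigma(\hat y_l)$ and $\sigma'(y'_l)=\sigma'(\hat y'_l)$ for both $l$. Then
$$g(x_1)=M'(\tau'(x^\circ),\sigma'(y'_1))=M'(\tau'(x^\circ),\sigma'(y'_2))=g(x_2).$$
A change in $g$ requires a change in $\tau$. Four applications of Lemma 3 therefore give
$$\Pr\big[E_\alpha,\ g(x^*(s))\ne g(x((s+\alpha)t))\big]\le2\,\mathrm{err}+CN(t)^{10/9}.\tag{2}$$

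*Step 2: $E_\alpha$ holds for many $\alpha$.* The pair $(\hat y_1,\hat y_2)$ is independent of $x$ and has nonnegative correlations. By the Hermite expansion, both vectors lie in a given set $Y$ with probability at least $\Pr[\hat y_1\in Y]^2$.

Given $x$, apply this to the at most $m$ sets $\{y:\sigma(y)=b,\ \sigma'(\Gamma y-Sx)=q\}$. Cauchy–Schwarz yields
$$\Pr[E_\alpha\mid x]\ge\lambda^2/m^3\ge3\beta.$$

Let $J=\{\alpha\in[0,1]:E_{\rho\alpha}\text{ holds}\}$ and $\Psi(x,\xi)=\mathbb E[\,|J|\mid x,\xi]$. The event $E_{\rho\alpha}$ involves $(w,\xi)$ only through $w+\rho\alpha\xi$. Shifting a standard Gaussian changes its law in total variation by at most the length of the shift. So $\Psi$ is $\rho$-Lipschitz in $\xi$, and concentration gives
$$\Pr[\Psi<2\beta]\le\exp(-\beta^2/(2\rho^2))\le\exp(-1/\lambda).$$
Whenever $\Psi\ge2\beta$, we have $\Pr[\,|J|\ge\beta\mid x,\xi]\ge\beta$.

*Step 3: averaging.* Apply Lemma 4 to $G(s)=g(x(\rho st))$ and $H(s)=g(x^*(\rho s))$. Its left side $Z$ lies in $[0,1]$ and depends only on $(x,\xi)$. For small $\lambda_0$ we have $\rho(\ell+1)\le1$, so (2) applies throughout the range of integration. Hence
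$$\mathbb EZ\le\exp(-1/\lambda)+\beta^{-1}\mathbb E\big[Z\,\mathbf 1_{|J|\ge\beta}\big]\le\exp(-1/\lambda)+C\beta^{-10}\big(\mathrm{err}+N(t)^{10/9}\big).$$
By stationarity, monotonicity and subadditivity,
$$\mathbb EZ=\int_0^1N_g(\rho rt)\,dr\ge\tfrac12N_g(\rho t/2)\ge\tfrac\rho6N_g(t).$$
The total loss is $C\beta^{-14}=C\lambda^{-42}\le\lambda^{-43}$. ∎

The next lemma needs no separation. Let $\tilde N_\tau=\Pr[f(x,y)\ne f(x(t_0),y)]$. Define $\tilde N_\sigma,\tilde N_{\tau'},\tilde N_{\sigma'}$ in the same way, using $f'$ for the last two.

**Lemma 6.** *There are $C_m$ and $0<c_m\le1/2$, depending only on $m$, such that $\tilde N_h\le C_m\,\mathrm{err}^{c_m}$ for all four maps $h$.*

*Proof.* We shrink $\lambda_0(m)$ as needed. First suppose that $\lambda\le\lambda_0$, that $\mathrm{err}\le\lambda^{500}$, and that all pairs of distinct values are $\lambda$-separated. Summing Lemma 5 gives
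$$N(t)\le\lambda^{-44}\big(\mathrm{err}+N(t)^{10/9}+\exp(-1/\lambda)\big)\qquad(t\le t_0).$$
If $N(t)=\lambda^{405}$, the right side is at most $3\lambda^{406}<\lambda^{405}$, a contradiction. Since $N$ is continuous and $N(0)=0$, we get $N(t_0)<\lambda^{405}$.

In general, take any $e_0>0$ with $e_0\ge\mathrm{err}$. Put $\lambda_{l+1}=e_l^{1/500}$ and $e_{l+1}=2\lambda_{l+1}$. At stage $l$, if two values of some map are not $\lambda_{l+1}$-separated, replace one by the other. This changes $f$ or $f'$ with probability below $\lambda_{l+1}$. Inductively, both the disagreement and the accumulated change at stage $l$ are at most $e_l$.

The process stops at some $l\le4m$. If $e_0$ is below a constant depending on $m$, the first case applies at that stage. For the original maps it gives
$$\tilde N_h\le\lambda_{l+1}+2e_l\le C_me_0^{c_m},\qquad c_m=500^{-4m-1}.$$
For larger $e_0$ the bound is trivial after enlarging $C_m$. Let $e_0$ decrease to $\mathrm{err}$. ∎

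### A.3 Proof of Proposition 1

Assume $\varepsilon>0$, since the case $\varepsilon=0$ follows by a limit. Put $P=P_i$ and $Q=Q_j$.

Let $\tau=z_i$. Let $\sigma$ be the tuple of the other concepts, identifying tuples on which $M$ is the same function of $z_i$. Define $\tau',\sigma'$ likewise from $z'_j$. These maps have at most $m=K^d$ values. By Assumptions 1 and 2, any two values of any of them are separated with probability at least $\eta_1=\eta^d$.

Apply Jordan's lemma on $H_0$. Add an unused Gaussian coordinate to each invariant line, making it a plane on which $P$ and $Q$ have rank one. On each plane their ranges meet at an angle $\theta\in[0,\pi/2]$, and
$$-[P,Q]^2=\sin^2\theta\cos^2\theta\cdot I.$$

Let $H_1$ be the sum of the planes with $\theta\le\pi/4$, and let $\omega$ be the component of $v$ orthogonal to $H_1$. By Lemma 1, $\omega$ is independent of the $H_1$ component. Conditionally on $\omega$, we are in the setting of A.2.

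Write $\mathrm{err}(\omega)$ and $p(\omega)$ for the conditional values of $\mathrm{err}$ and $N(t_0)$. Then $\mathbb E\,\mathrm{err}\le2\varepsilon$. The conditional map $\tau$ depends only on $P\omega$, and $\sigma$ depends only on the independent variable $(I-P)\omega$. The same holds for $\tau',\sigma'$ with $Q$.

*A high moment.* Let $p_\tau$ be the term of $p$ that comes from $\tau$. By separation, Lemma 6, and Jensen's inequality,
$$\eta_1p_\tau\le\mathbb E[\tilde N_\tau\mid P\omega]\le C_m\,\mathbb E[\mathrm{err}\mid P\omega]^{c_m}.$$
The other three terms are bounded in the same way. With $q=1/c_m\ge2$, we obtain
$$\mathbb Ep^q\le2\varepsilon\,(4C_m/\eta_1)^q.\tag{3}$$

*The first moment.* Let $\lambda=\min\{\lambda_0,\ \eta_1/2,\ 1/\log(1/\varepsilon)\}$. A given pair of values of $\tau$ is conditionally $\lambda$-separated with probability at least $\lambda$. This event depends only on $(I-P)\omega$, while the left side of Lemma 5 depends only on $P\omega$.

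Multiply that lemma by the indicator of the event and take expectations. Summing over all pairs of values of all four maps gives
$$\mathbb Ep\le\lambda^{-45}\big(3\varepsilon+\mathbb Ep^{10/9}\big).\tag{4}$$
Put $\kappa=\lambda^{45}/2$. Considering $p\le\kappa^9$ and $p>\kappa^9$ separately shows that
$$p^{10/9}\le\kappa p+\kappa^{-9q}p^q.$$
Substitute this into (4), absorb the first term on the left, and use (3). The result is
$$\mathbb Ep\le\varepsilon\big(\log(1/\varepsilon)/\eta\big)^{B_0},\qquad B_0=B_0(d,K).$$

Noise with correlation $\cos(t_0\sin\theta)$ on each plane of $H_1$ changes $f$ with probability at most $\mathbb Ep$. On the remaining planes, exchange $Q$ with $I-Q$ and $\tau'$ with $\sigma'$. This replaces $\theta$ by $\pi/2-\theta<\pi/4$, and the same argument applies.

The composition of the two noises is noise $L$, where on each plane
$$L=\big(1-\cos(t_0\min\{\sin\theta,\cos\theta\})\big)I\succeq c\sin^2\theta\cos^2\theta\cdot I.$$
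It vanishes on the padded planes. Lemma 2(a) completes the proof. ∎

### A.4 Proof of Theorem 1

We first record how to read a concept from behavior in a few fixed contexts.

**Lemma 7.** *Let $u,w$ be independent, and let $h(u)$ have at most $K$ values. Suppose $\Pr[\Phi(a,w)\ne\Phi(\tilde a,w)]\ge\lambda$ for all distinct values $a,\tilde a$. If $\Phi'(u,w)$ is $\gamma$-close to $\Phi(h(u),w)$, then there are at most $K$ points $w_l$ such that $h(u)$ is $(K\gamma/\lambda)$-close to a function of $(\Phi'(u,w_l))_l$.*

*Proof.* By averaging, among the $w$ that separate a given pair there is one with $\Pr_u[\Phi'(u,w)\ne\Phi(h(u),w)]\le\gamma/\lambda$. Add such points while some pair remains unseparated. Each addition refines a partition of the values, so fewer than $K$ are needed. The list $(\Phi(h(u),w_l))_l$ determines $h(u)$, and a union bound finishes the proof. ∎

From here on, constants depend only on $d$ and $K$. Proposition 1 and repeated use of Lemma 2 give
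$$s_{f'}(X^\top X)\le C\delta_1\quad\text{for every contraction }X\equiv0.\tag{5}$$

*Step 1: commuting projections.* Fix $i$ and put $\Pi_1=P_i$. For $j<d$, let $R_{ij}$ be the spectral projection of $T_j=\Pi_jQ_j\Pi_j$ for the interval $(1/2,1]$, and put $\Pi_{j+1}=\Pi_j-R_{ij}$. Finally put $R_{id}=\Pi_d$. These are mutually orthogonal projections with sum $P_i$.

We claim that $R_{ij}\equiv P_iQ_j$. Suppose that $X,Y$ are contractions with $X\equiv A$ and $Y\equiv A'$, where $A,A'$ are fixed polynomials in the $P$'s and $Q$'s. Then
$$XY-AA'=X(Y-A')+(X-A)A'\equiv0.$$
Such polynomials also commute modulo $\equiv$.

Assume inductively that $\Pi_j\equiv P_i\sum_{k\ge j}Q_k$. Then $T_j\equiv P_iQ_j\equiv T_j^2$. Since $\min\{s,1-s\}\le2s(1-s)$ on $[0,1]$, we have
$$(T_j-R_{ij})^2\preceq4(T_j-T_j^2)^2.$$
So $R_{ij}\equiv T_j$, which proves the claim and the next inductive hypothesis. The case $j=d$ is the final inductive hypothesis itself.

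In particular, $R_{ij}=P_iQ_j$ on $\ker D$. Being symmetric, $R_{ij}$ preserves $H_0$. By Lemma 1, the sub-blocks $u_{ij}=R_{ij}v=v^{ij}+R_{ij}v^0$ are mutually independent.

*Step 2: moving the second model.* Let $\tilde Q_j=\sum_iR_{ij}\equiv Q_j$. Then $X=(I-\tilde Q_j)Q_j\equiv0$. The matrix
$$L=X^\top X=Q_j-Q_j\tilde Q_jQ_j$$
is supported on $W_j\cap H_0$. Noise $L$ leaves the other blocks of the second model unchanged. Assumptions 1 and 2 and inequality (5) give
$$s_{z'_j}(L)\le\eta^{-d}s_{f'}(L)\le\delta_2:=C\eta^{-d}\delta_1.$$

Now keep $\tilde Q_jv$ and resample $(I-\tilde Q_j)v$. This leaves the components $v^{ij}$ of $Q_jv$ unchanged. The old and new Gaussian parts of $Q_jv$ have cross-covariance $Q_j\tilde Q_jQ_j=Q_j-L$. The effect on $z'_j$ is therefore that of noise $L$.

Fixing a suitable value of the resampled part yields a function $\tilde z_j$ of $\tilde Q_jv$ that is $\delta_2$-close to $z'_j$. The function $\tilde f=M'(\tilde z)$ is then $(2\varepsilon+d\delta_2)$-close to $f$.

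We choose $B$ so that $\delta\ge2\delta_2/\eta$. If $\delta_2>\eta/2$, then $\delta>1$ and there is nothing to prove. Otherwise every value of each $\tilde z_j$ has probability at least $\eta/2$.

*Step 3: the finer concepts.* Apply Lemma 7 to $h=z_i$, with $\Phi$ given by $f$, $\Phi'=\tilde f$, and $\lambda=\eta^d$. It shows that $z_i$ is close to a function of the values $\tilde z_j(P_iv+w_{il})$, for all $j$ and at most $K$ indices $l$. Each such value depends only on $\tilde Q_jP_iv=u_{ij}$.

Apply Lemma 7 again to $h=\tilde z_j$, with $\Phi$ given by $\tilde f$, $\Phi'=f$, and $\lambda=(\eta/2)^d$. It shows that $\tilde z_j$ is close to a function of the values $z_i(\tilde Q_jv+w'_{jl})$. Each of these also depends only on $u_{ij}$.

For each $(i,j)$, let $\chi_{ij}$ list these at most $2K$ values. It has at most $K^{2K}$ possible values. All errors are at most $C\eta^{-2d}\delta_1$, which is at most $\delta$ for large enough $B$. ∎

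### A.5 Proofs of Theorem 2 and Corollary 1

*Proof of Theorem 2.* (a) We may assume $\delta<1$, so the construction above applies. By Theorem 1 and primality, each $z_i$ is $\delta'$-close to a function $\hat z_i$ of one sub-block $u_{i\pi(i)}$. We may take $\hat z_i$ to have values in the range of $z_i$. Put $G_j=\pi^{-1}(j)$.

The function $M(\hat z)$ is $C(\delta+\delta')$-close to $\tilde f$. Once $(I-\tilde Q_j)v$ is fixed, it depends only on $(\hat z_i)_{i\in G_j}$. Apply Lemma 7 with $h=\tilde z_j$ and $\Phi'=M(\hat z)$. Then replace $\tilde z_j$ by $z'_j$ and each $\hat z_i$ by $z_i$. The total error is at most $C\eta^{-d}(\delta+\delta')\le\delta''$.

(b) Since $\delta''<\eta$, the group of each nonconstant $z'_j$ contains a nonconstant $z_i$. So the second model has at most as many nonconstant concepts as the first. If its concepts are $(\delta,\delta')$-prime, exchanging the models gives the reverse inequality. Under either hypothesis, the counts agree.

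Each nonconstant $z'_j$ is therefore $\delta''$-close to $\phi_j(z_{i(j)})$, where $j\mapsto i(j)$ is a bijection between nonconstant concepts. Each $\phi_j$ is onto because $\delta''<\eta$.

The functions $M(z)$ and $M'(\phi(z))$ differ with probability at most $2\varepsilon+d\delta''<\eta^d$. Every joint value of $z$ has probability at least $\eta^d$, so they agree everywhere. Assumption 2 now forces each $\phi_j$ to be injective. ∎

*Proof of Corollary 1.* Deleting null values and merging redundant ones turns any model into a reduced model with the same error. In a reduced zero-error model, $z_i$ is constant exactly when $F$ is almost surely a function of the other blocks.

The single concept $F$ gives a zero-error model, and no model has more than $n$ nonconstant concepts. Choose a reduced zero-error model with as many as possible.

Suppose a nonconstant $z_i$ is a function of finite-valued concepts on independent sub-blocks. Substitute these concepts for $z_i$ and reduce. By the criterion above, the other nonconstant concepts stay nonconstant. By maximality, at most one of the new concepts is nonconstant. Thus $F$ depends on $v_i$ through a single sub-block. Lemma 7 with $\gamma=0$ shows that $z_i$ does too, so $z_i$ is prime. Constant concepts are trivially prime.

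Any two reduced models satisfy Assumption 1 for some common $d,K,\eta$. The remaining claims follow from Theorem 2 with $\varepsilon=\delta'=0$. ∎
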